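# UNIQUELY SOLVABLE VARIATIONAL INEQUALITIES THAT ARE WELL-POSED FOR NO LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what existence and uniqueness imply about dependence on the data for smooth potential problems in $\ell_2$. The solution map is Borel measurable, and nothing more can be said about a component of it. Indeed, every Borel map into a fixed infinite-dimensional coordinate subspace is, outside a fixed $\sigma$-compact set, a component of the inverse of a bijective $C^\infty$ gradient with arbitrarily small Lipschitz constant. Hence a noncoercive variational inequality that violates monotonicity by an arbitrarily small amount can be uniquely solvable for every load, strongly well-posed for none, and regularizable on no open set. For inclusions with the limiting subdifferential, we also construct a coercive nonsmooth example that is uniquely solvable for every load and strongly well-posed for none.

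2020 *Mathematics Subject Classification:* 49K40; 49J52; 47J06; 46G05

*Keywords:* well-posedness, variational inequality, limiting subdifferential, approximating sequence, regularizability

## 1. INTRODUCTION

Well-posedness in the sense of Tikhonov [12] requires a unique solution to which all approximate solutions converge. Goeleven and Mentagui [5] brought this notion to hemivariational inequalities. A basic question is when the convergence follows from existence and uniqueness. Xiao, Yang and Huang [15] proved that it does under monotonicity assumptions. Oveisiha [10, Theorem 2] obtained such a result for the limiting subdifferential, assuming that the monotonicity constants of the operator and of the subdifferential satisfy $c+\alpha>0$.

Suppose that a problem in Hilbert space is uniquely solvable for *every* right-hand side, or load. There are good reasons to expect some stability even without the condition $c+\alpha>0$. A bounded linear bijection has a continuous inverse, and so does a continuous bijection of $\mathbb R^n$. If $c+\alpha=0$, the solution map is monotone, so it is continuous at the points of a dense $G_\delta$ set [4].

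In this paper we show that no stability survives when $c+\alpha$ is negative, however small its absolute value. Theorem 1 realizes an arbitrary Borel map as a component of the solution map of a $C^\infty$ potential problem. Such a problem may have unbounded approximating sequences at every load and admit no regularization method. Theorem 2 shows that, for the limiting subdifferential, coercivity does not restore well-posedness. It gives a Lipschitz function $J$ for which $f\in x+\partial_MJ(x)$ always has exactly one solution, while the solution map is nowhere continuous.

The function $\frac12\|\cdot\|^2+J$ in Theorem 2 is nonconvex, although each of its linear perturbations has exactly one stationary point. This is impossible for weakly lower semicontinuous functions of the same growth [14]. The recent construction of nonconvex Chebyshev sets [9] concerns uniqueness of global minimizers, whereas we count all stationary points.

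The use of nested bumps to prescribe the range of a derivative is known. See Azagra and Deville [1] and, closest to our argument, Fabian, Kalenda and Kolář [3], who fill analytic sets in this way. Those results do not give injective derivatives. Creswell [2] constructed a continuous injection of $\ell_2$ whose inverse is nowhere continuous on its range. Our task is to make a gradient injective and surjective at once. To do so, we arrange that the unwanted gradient values produced by the bumps record the point at which they are attained.

Section 2 collects the definitions and tools. Section 3 treats the smooth problem and then the coercive one.

## 2. NOTATIONS AND PRELIMINARIES

Throughout, $H$ is the real space $\ell_2$ with unit vectors $e_1,e_2,\dots$, and $B(p,r)$ is a closed ball. For $\mu\subset\mathbb N$, let $P_\mu$ be the coordinate projection onto $\mu$ and let $Q_\mu=I-P_\mu$. We write $\Pi_N=P_{\{1,\dots,N\}}$. The projection onto the odd coordinates is $P$, and $H_1=PH$. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. We also fix a partition of $\mathbb N$ into infinite sets $I_1,I_2,\dots$.

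**Definition 1** ([7])**.** Let $J:H\to\mathbb R$ be locally Lipschitz. The limiting subdifferential $\partial_MJ(x)$ consists of the weak limits of sequences of Fréchet subgradients of $J$ at points converging to $x$.

*Remark 1* ([7]). If $J$ is $\delta$-Lipschitz near $x$, then $\emptyset\ne\partial_MJ(x)\subset B(0,\delta)$. If $\psi$ is $C^1$, then $\partial_M(\psi+J)=\nabla\psi+\partial_MJ$.

We use the kernel $\eta(x,y)=x-y$, which satisfies all the conditions imposed on $\eta$ in [10].

**Definition 2.** A map $F:H\to2^H$ is relaxed monotone with constant $\alpha\in\mathbb R$ if $\langle u-v,x-y\rangle\ge2\alpha\|x-y\|^2$ whenever $u\in F(x)$ and $v\in F(y)$.

For $A:H\to H$ and a load $f\in H$, consider the following problems.

$MVLI(A,f,J)$: Find $\bar x$ such that for each $x$ some $\xi\in\partial_MJ(\bar x)$ satisfies $\langle A\bar x-f+\xi,x-\bar x\rangle\ge0$.

$IP(A,f,J)$: Find $\bar x$ such that $f\in A\bar x+\partial_MJ(\bar x)$.

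**Definition 3.** A sequence $(x^k)$ is approximating for $IP(A,f,J)$ if $\operatorname{dist}(f,Ax^k+\partial_MJ(x^k))\to0$. The problem is strongly well-posed if it has a unique solution and every approximating sequence converges to it in norm.

*Remark 2.* If $J$ is $C^1$, both problems are the equation $A\bar x+\nabla J(\bar x)=f$, and Definition 3 agrees with [10, Definitions 4 and 5]. If $IP(A,f,J)$ has a unique solution $S(f)$ for every $f$, then it is strongly well-posed exactly at the points of continuity of $S$.

We need two facts from [6, Theorems 15.1 and 13.7].

**(D1)** A continuous map between Polish spaces that is injective on a Borel set maps that set onto a Borel set.

**(D2)** Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection.

**Lemma 1.** *Let $D\subset H$ and $g:H\to H$ be Borel, and let $\delta_k\downarrow0$. There are countable partitions $\mathcal D_0,\mathcal D_1,\dots$ of $D$ into nonempty sets, each refining the preceding one, such that:*

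(i) *$\operatorname{diam}\Delta\le\delta_k$ and $\operatorname{diam}g(\Delta)\le\delta_k$ for $\Delta\in\mathcal D_k$;*

(ii) *every chain $\Delta_0\supset\Delta_1\supset\cdots$ with $\Delta_k\in\mathcal D_k$ has exactly one common point.*

*Proof.* By (D2), there is a continuous bijection $h$ from a closed set $Y\subset\mathbb N^{\mathbb N}$ onto the graph of $g|_D$. The space $Y$ is complete, separable and zero-dimensional. Hence it has successively finer countable partitions into clopen sets which, together with their images under $h$, have diameter at most $\delta_k$. Every chain has exactly one common point, by completeness. Transfer these partitions to $D$ by the first component of $h$. □

We call $\Delta\in\mathcal D_k$ a *node of level $k$*. The members of $\mathcal D_{k+1}$ contained in it are its *children*. Nodes of different levels are regarded as distinct. In each node we fix a point $f_\Delta$.

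## 3. MAIN RESULTS

We begin with the device that gives uniqueness. Put

$$M(x)=\sum_n4^{-n}x_n+\frac12\sum_{n,m}4^{-n-m}2^{-nm}x_nx_m .$$

Then $\nabla M(x)=\nabla M(0)+\Gamma x$, where $\|\nabla M(0)\|\le1$ and $\Gamma$ is a Hilbert–Schmidt operator of norm at most $1$. Moreover,

$$(\nabla M(x))_n=4^{-n}\pi_x(2^{-n}),\qquad \pi_x(z)=1+\sum_{m\ge1}4^{-m}x_mz^m. \tag{3.1}$$

A countable family $\mathcal F$ of infinite subsets of $\mathbb N$ is *linked* if any two members have infinite intersection. Given such a family, we say that a load $f$ is *marked by $x$* if

$$P_\mu f=\sigma P_\mu\nabla M(x)\quad\text{for some }\mu\in\mathcal F\text{ and }\sigma>0 .$$

Let $R(V)$ be the set of loads marked by points of $V$.

**Lemma 2.** *A load is marked by at most one point. If $V$ is Borel, so is $R(V)$.*

*Proof.* Suppose that $\sigma\nabla M(x)$ and $\sigma'\nabla M(x')$ agree in infinitely many coordinates, where $\sigma,\sigma'>0$. By (3.1) and the identity theorem, $\sigma\pi_x=\sigma'\pi_{x'}$. Hence $\sigma=\sigma'$ and $x=x'$. This proves the first assertion. It also shows that $(\sigma,x)\mapsto\sigma P_\mu\nabla M(x)$ is injective for each $\mu\in\mathcal F$. By (D1), the image of $(0,\infty)\times V$ under this map is a Borel set $Y_\mu$, and $R(V)=\bigcup_\mu P_\mu^{-1}(Y_\mu)$. □

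Supplying missing values of a gradient changes the values it already has. The next lemma removes this circularity.

**Lemma 3.** *Let $V_1,V_2,\dots$ be disjoint Borel sets, and let $G_0$ be a Borel set disjoint from every $R(V_j)$. Suppose that a Borel set $G_j(D)\subset R(V_j)$ is assigned to each $j\ge1$ and each Borel set $D\subset H$. Then there are Borel sets $D_j$ such that*

$$G_0,\qquad G_j(D_j)\quad(j\ge1),\qquad D_j\quad(j\ge1)$$

*form a partition of $H$, possibly with empty members.*

*Proof.* The sets $R(V_j)$ are disjoint and Borel by Lemma 2. Define recursively

$$D_1=H\setminus\Big(G_0\cup\bigcup_jR(V_j)\Big),\qquad D_{j+1}=R(V_j)\setminus G_j(D_j).\qquad\square$$

**Theorem 1.** *There is a $\sigma$-compact set $R\subset H\setminus H_1$ with the following property. For every Borel map $g:H\to H_1$ and every $\varepsilon>0$, there is $E\in C^\infty(H)$ such that:*

(i) *$\sup_x\|E''(x)\|\le\varepsilon$, and each derivative of higher order is bounded;*

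(ii) *$\nabla E$ is a bijection of $H$ onto $H$;*

(iii) *$S=(\nabla E)^{-1}$ satisfies $PS(f)=g(f)$ for every $f\notin R$.*

*Proof.* Use the linked family of tails $\{N,N+1,\dots\}$, and put $R=R(H)$. Its elements are the vectors $\sigma\nabla M(x)+u$ with $\sigma>0$ and $u$ finitely supported. Since $\nabla M$ maps closed balls onto compact sets, $R$ is $\sigma$-compact. For such a vector $f$, (3.1) gives $4^nf_n\to\sigma>0$. Thus $R\cap H_1=\emptyset$.

It suffices to obtain (i) with a bound independent of $g$ in place of $\varepsilon$. Indeed, $R$ is invariant under multiplication by $\lambda>0$, so we can apply the construction to $g(\lambda\,\cdot)$ and replace $E$ by $\lambda E$.

Put

$$r_k=10^{-k},\quad \delta_k=10^{-(k+1)^2},\quad W_i=\{x:|x_2-4^i|\le4^{i-1}\},\quad V_j=\bigcup_{i\in I_j}W_i .$$

The slabs $W_i$ are disjoint and form a locally finite family. Fix $j$ and a Borel set $D$, and take the partitions of Lemma 1. In Steps 1–3 we modify $M$ inside $V_j$ so that its gradient attains $D$.

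*Step 1: Cylinders.* To each node $\Delta$ of level $k$ we assign an integer $N_\Delta$, vectors $p_\Delta,w_\Delta\in\Pi_{N_\Delta}H$ and a radius $\rho_\Delta$ such that

$$\|Pp_\Delta-g(f_\Delta)\|\le\delta_k,\qquad \|\nabla M(p_\Delta)+w_\Delta-f_\Delta\|\le\delta_k. \tag{3.2}$$

The associated cylinder is

$$Z_\Delta=\{x:\|\Pi_{N_\Delta}x-p_\Delta\|\le\rho_\Delta\}.$$

Its *core* is the open set on which this norm is less than $\rho_\Delta/2$.

At level $0$, choose a finitely supported $y\in H_1$ within $\delta_0$ of $g(f_\Delta)$. Choose $i\in I_j$, different for different nodes, with $4^{i-1}\ge\|y\|+\|f_\Delta\|+2$. Put $p_\Delta=y+4^ie_2$ and $\rho_\Delta=4^{i-1}$. Take a finitely supported $w_\Delta$ satisfying (3.2), and then a sufficiently large $N_\Delta\ge2$. Writing $v_\Delta=w_\Delta$, we have

$$Z_\Delta\subset W_i,\qquad \|v_\Delta\|\le5\rho_\Delta,\qquad \rho_\Delta\ge r_0. \tag{3.3}$$

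Now let $\Delta$ have level $k$, and treat its children $\Delta^1,\Delta^2,\dots$ in order. For $\Delta^l$, choose a finitely supported $y\in H_1$ with

$$\|Pp_\Delta+y-g(f_{\Delta^l})\|\le\delta_{k+1}.$$

Then $\|y\|\le3\delta_k$. Since $\Gamma$ is compact, there is an even integer $n_l$ with $\|\Gamma e_{n_l}\|\le\delta_k$ that exceeds $N_\Delta$ and all $N_{\Delta^s}$, $s<l$. Put

$$p_{\Delta^l}=p_\Delta+y+\tfrac12r_ke_{n_l},\qquad \rho_{\Delta^l}=r_{k+1}.$$

Choose a finitely supported $w_{\Delta^l}$ satisfying (3.2), and then a sufficiently large $N_{\Delta^l}\ge n_l$. The increment $v_{\Delta^l}=w_{\Delta^l}-w_\Delta$ satisfies

$$\|v_{\Delta^l}\|\le\delta_{k+1}+\delta_k+\|f_{\Delta^l}-f_\Delta\|+\|\Gamma(p_{\Delta^l}-p_\Delta)\|\le7\delta_k. \tag{3.4}$$

For $x\in Z_{\Delta^l}$ we have

$$\|\Pi_{N_\Delta}x-p_\Delta\|\le r_{k+1}+3\delta_k\le0.4\,r_k,\qquad x_{n_l}\ge0.4\,r_k,\qquad |x_{n_s}|\le0.1\,r_k\quad(s<l).$$

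The first inequality places $Z_{\Delta^l}$ in the core of $Z_\Delta$. The other two show that the cylinders of the children are disjoint. They form a locally finite family, because $n_l\to\infty$ and the coordinates of each vector tend to zero. By induction, the cylinders of each level are disjoint and locally finite.

*Step 2: Bumps.* Define

$$b_\Delta(x)=\chi\big(\rho_\Delta^{-2}\|\Pi_{N_\Delta}x-p_\Delta\|^2\big)\,\langle v_\Delta,x-p_\Delta\rangle .$$

This function depends on finitely many coordinates, vanishes outside $Z_\Delta$, and has gradient $v_\Delta$ on the core. By scaling,

$$\sup_x\|b_\Delta^{(m)}(x)\|\le c_m\|v_\Delta\|\rho_\Delta^{1-m}\qquad(m\ge0),$$

where $c_m$ depends only on $m$ and $\chi$.

The sum of the bumps of one level is $C^\infty$. At level $0$, its derivative of order $m\ge2$ is bounded by $5c_m$, by (3.3). At level $k\ge1$, its derivative of order $m\ge0$ is bounded by $7c_m10^{-k^2+k(m-1)}$, by (3.4). These bounds are summable in $k$. Hence

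$$\beta_{j,D}=\sum_\Delta b_\Delta$$

is $C^\infty$, is supported in $V_j$, and can be differentiated term by term. Its derivatives of order at least two have bounds independent of $j$, $D$ and $g$.

*Step 3: Values of the gradient.* Put $F=\nabla(M+\beta_{j,D})$, and let $\Lambda$ be the closed set of points that belong to a cylinder of every level.

If $x\in V_j\setminus\Lambda$, then $x$ lies in finitely many cylinders. Thus $F(x)-\nabla M(x)$ is finitely supported, and $F(x)$ is marked by $x$. By Lemma 2 and (D1), $F$ maps $V_j\setminus\Lambda$ bijectively onto a Borel set $G_j(D)\subset R(V_j)$.

If $x\in\Lambda$, its cylinders correspond to a chain $(\Delta_k)$ with a common point $f\in D$. Since $N_{\Delta_k}\to\infty$ and $\rho_{\Delta_k}\to0$, we have $p_{\Delta_k}\to x$. In particular, the chain determines $x$. As $x$ lies in all the cores, (3.2) and Lemma 1(i) give

$$F(x)=\lim_k\big(\nabla M(p_{\Delta_k})+w_{\Delta_k}\big)=f,\qquad Px=\lim_kg(f_{\Delta_k})=g(f). \tag{3.5}$$

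Conversely, each $f\in D$ determines one chain. Its centers converge, since $\|p_{\Delta_{k+1}}-p_{\Delta_k}\|\le r_k$, and their limit belongs to all its cylinders. Therefore $F$ maps $\Lambda$ bijectively onto $D$.

*Step 4: Conclusion.* Apply Lemma 3 with $G_0=\nabla M(H\setminus\bigcup_jV_j)$, which is admissible by Lemma 2 and (D1). Put

$$E=M+\sum_j\beta_{j,D_j}.$$

The summands $\beta_{j,D_j}$ have disjoint, locally finite supports, so Step 2 gives the required derivative bounds. By Step 3 and the partition in Lemma 3, $\nabla E$ takes every value exactly once. The sets $G_0$ and $G_j(D_j)$ lie in $R$. Hence every $f\notin R$ belongs to some $D_j$, and (3.5) gives (iii). □

**Corollary 1.** *For a map $g:H_1\to H_1$, the following are equivalent:*

(i) *$g$ is Borel;*

(ii) *there is $E\in C^\infty(H)$ with a bijective Lipschitz gradient such that $g=P(\nabla E)^{-1}$ on $H_1$.*

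*Proof.* For (i)$\Rightarrow$(ii), apply Theorem 1 to $g\circ P$. Conversely, a continuous bijection of $H$ maps open sets onto Borel sets by (D1), so its inverse is Borel. □

In particular, no countable ordinal bounds the Baire classes of these solution maps.

A map $S:H\to H$ is *regularizable* on a set $O$ if there are maps $\mathcal R_\delta:H\to H$, $\delta>0$, not necessarily continuous, such that

$$\lim_{\delta\downarrow0}\ \sup_{\|f'-f\|\le\delta}\|\mathcal R_\delta f'-S(f)\|=0\qquad(f\in O). \tag{3.6}$$

The connection between regularizability and the Baire classification, which underlies (iii) below, is due to Vinokurov [13].

**Corollary 2.** *Let $A=I$, which is relaxed monotone with constant $c=1/2$. For every $\varepsilon>0$ there is $J\in C^\infty(H)$ whose gradient is Lipschitz and relaxed monotone with a constant $\alpha$ satisfying $c+\alpha=-\varepsilon$, such that:*

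(i) *$MVLI(A,f,J)$ has a unique solution $S(f)$ for every $f\in H$;*

(ii) *for every $f$ there is an approximating sequence with $\|x^k\|\to\infty$, so the problem is strongly well-posed for no $f$;*

(iii) *$S$ is regularizable on no nonempty open set.*

*Proof.* The set $R$ is meagre, so there is a sequence of distinct points $q_n\notin R$ that is dense in $H$. Put $g(q_n)=ne_1$, and $g=0$ elsewhere. Take $E$ from Theorem 1 and let $J=E-\frac12\|\cdot\|^2$. The assertion about $\alpha$ and (i) follow at once. The map $S$ is unbounded on every ball, which gives (ii).

Suppose that (3.6) holds on a nonempty open set $O$. Let $O_n$ consist of those $f\in O$ for which the supremum in (3.6) is at most $1$ for all $\delta\le1/n$. These sets increase and cover $O$. Comparison with $\mathcal R_{1/n}f'$ shows that

$$\|S(f)-S(f')\|\le2\quad\text{if } f,f'\in O_n\text{ and }\|f-f'\|\le1/n .$$

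By Baire's theorem, some $O_n$ is dense in an open ball $O'\subset O$, which we may take to have diameter at most $1/n$. Then $S$ is bounded on $O_n\cap O'$. Each $f\in O'$ belongs to some $O_m$ with $m\ge n$, and lies within $1/m$ of a point of $O_n\cap O'$. Hence $S$ is bounded on $O'$, a contradiction. □

We now turn to coercive problems. Given a linked family $\mathcal F$, call $\psi\in C^1(H)$ a *marked function* if

$$P_\mu\nabla\psi=\sigma P_\mu\nabla M\quad\text{on }H$$

for some $\mu\in\mathcal F$ and $\sigma>0$. We call $\mu$ a *block* of $\psi$. A function is *piecewise marked* at $x$ if near $x$ it is the minimum of finitely many marked functions.

**Lemma 4.** *Let $E$ be piecewise marked at every point of a Borel set $Y$. Then every element of $\partial_ME(x)$, $x\in Y$, is marked by $x$, and $\partial_ME(Y)$ is Borel.*

*Proof.* Let $E=\min_a\psi_a$ on an open set $O$, with finitely many marked functions $\psi_a$. Let $Y_a$ be the set of $y\in O$ at which $E(y)=\psi_a(y)$ and $E$ has a Fréchet subgradient. Since $E\le\psi_a$, that subgradient must be $\nabla\psi_a(y)$. Passing to subsequences with constant index, we obtain

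$$\partial_ME(x)=\{\nabla\psi_a(x):x\in\overline{Y_a}\}\qquad(x\in O).$$

Each $\nabla\psi_a$ is continuous and injective, so $\partial_ME(Y\cap O)$ is Borel by (D1). Countably many such sets $O$ cover $Y$. □

We need blocks that meet pairwise, but among which one can always find a block carrying little of a given vector.

**Lemma 5.** *There is a linked family of sets $\mu_i\subset\{2i,2i+1,\dots\}$, $i\ge1$, with the following property. For every $i$ and $N\ge3$, there are $N$ arbitrarily large indices whose sets lie in $\mu_i$ and are such that no integer belongs to three of them.*

We call such a collection an *$N$-bundle in $\mu_i$*.

*Proof.* Start with $\mu_1=\{2,3,\dots\}$. Treat the pairs $(i,N)$ one at a time, each infinitely often and only after $\mu_i$ has been defined. At each step take a new prime $p\ge N^2$. Label the residues modulo $p$ by the two-element subsets of $\{1,\dots,N\}$, using every label. Let $X_a$ be the set of positive integers whose label contains $a$. Append the $N$ sets $\mu_i\cap X_a$ to the list, removing from each the integers smaller than twice its new index. They form an $N$-bundle.

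Up to a finite set, each member of the list is an intersection of sets $X_a$ belonging to distinct primes. In the intersection of two members, each prime therefore contributes at most two sets $X_a$, and these share a residue class. By the Chinese remainder theorem, the intersection is infinite. □

From now on we use this family. Let $Te_n=2^{-n}e_n$ and $A=I+T$.

**Proposition 1.** *There are a closed set $C$ with dense complement $U$ and a Lipschitz function $J_1$ such that $E_1(x)=\frac12\langle Ax,x\rangle+J_1(x)$ has the following properties:*

(i) *$E_1$ is piecewise marked at every point of $U$;*

(ii) *on $C$, the map $\partial_ME_1$ is single-valued and injective, and $\|\partial_ME_1(x)-Ax\|\le1$;*

(iii) *$\partial_ME_1(C)$ is a residual Borel set containing no marked load.*

*Proof. Step 1: A convex function.* Let $K$ be the closure of the set of sums $\sum_ik_i$, where $k_i$ is supported in $\mu_i$ and $\|k_i\|\le2^{-i}$. It is a convex subset of $B(0,1)$, invariant under coordinate projections and changes of signs. Put $\kappa(x)=\frac12\operatorname{dist}(x,K)^2$. This function is convex and even in each coordinate. Its gradient is Lipschitz, and $\|\nabla\kappa(x)-x\|\le1$.

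Define

$$d_i(x)=4^{-i}-\|P_{\mu_i}x\|^2,\qquad U=\bigcup_i\{d_i>0\},\qquad C=H\setminus U .$$

The open set $U$ contains all finitely supported vectors, so it is dense. We claim that

$$\kappa(x)=\kappa(Q_{\mu_i}x)\quad\text{if }d_i(x)\ge0. \tag{3.7}$$

The inequality "$\ge$" follows from $Q_{\mu_i}K\subset K$. For the reverse inequality, let $k\in K$. Then $Q_{\mu_i}k+P_{\mu_i}x\in K$, and the distance from this point to $x$ is at most $\|Q_{\mu_i}x-k\|$.

The function $\Phi(x)=\kappa(x)+\frac12\langle Tx,x\rangle$ is strictly convex and grows quadratically. Hence $\nabla\Phi$ is a bijection of $H$. Also $\|\nabla\Phi(x)-Ax\|\le1$, and $\nabla\Phi(C)$ is Borel by (D1).

If $d_i(x)>0$, then (3.7) gives $P_{\mu_i}\nabla\Phi(x)=TP_{\mu_i}x$, which belongs to the compact set $TB(0,1)$. Each set $P_{\mu_i}^{-1}(TB(0,1))$ is closed and nowhere dense. Thus $\nabla\Phi(C)$ is residual.

Suppose that $f=\nabla\Phi(x)$ is marked by some point. By (3.1), there are $i$ and $c'$ with $|f_n|\le c'4^{-n}$ for $n\in\mu_i$. Convexity and evenness of $\kappa$ give $|f_n|\ge2^{-n}|x_n|$. Therefore, for $\mu_l\subset\mu_i$ with $l$ large,

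$$\|P_{\mu_l}x\|\le2c'4^{-l}<2^{-l}.$$

Thus $x\in U$, and $\nabla\Phi(C)$ contains no marked load.

*Step 2: Directions of decrease.* Put

$$E_0=\Phi+\sum_i(d_i^+)^2,\qquad d_i^+=\max(d_i,0).$$

The gradient of the $i$th summand is bounded by $4\cdot8^{-i}$, has Lipschitz constant at most $12\cdot4^{-i}$, and vanishes on $C$. Hence $\nabla E_0$ has a Lipschitz constant $L$ and equals $\nabla\Phi$ on $C$. Moreover, $\nabla E_0-A$ is bounded.

By evenness, $P_\mu\nabla E_0(Q_\mu x)=0$ for every $\mu$. Consequently,

$$E_0(Q_\mu x)-E_0(x)\le\tfrac L2\|P_\mu x\|^2,\qquad \|\nabla(E_0\circ Q_\mu)(x)-\nabla E_0(x)\|\le L\|P_\mu x\|. \tag{3.8}$$

If $d_i(x)>a>0$ and $\mu\subset\mu_i\cap\{n:2^{-n}\le a\}$, then

$$E_0(Q_\mu x)-E_0(x)\ge a\|P_\mu x\|^2. \tag{3.9}$$

Indeed, replacing $x$ by $Q_\mu x$ leaves $\kappa$ unchanged, by (3.7). It decreases the term with $T$ by at most $\frac a2\|P_\mu x\|^2$, increases $(d_i^+)^2$ by at least $2a\|P_\mu x\|^2$, and decreases no other summand.

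*Step 3: Marked pieces.* Enumerate by $k$ the pairs $(i,a)$ with $i\ge1$ and $a\in\{1/2,1/3,\dots\}$. For the $k$th pair, put

$$Y_k=\{d_i\ge3a,\ \|x\|\le1/a\},\qquad O_k=\{d_i>a,\ \|x\|<3/a\}.$$

Then $Y_k\subset O_k\subset U$, and the sets $Y_k$ cover $U$. Take a Lipschitz $C^1$ function $\theta:H\to[0,1]$ that equals $1$ on $Y_k$ and vanishes outside $\{d_i\ge2a,\ \|x\|\le2/a\}$. Choose, in this order:

- $h\in(0,1/k]$ with $6h\le a^2$ and $L\sqrt{3h/a}+3h\operatorname{Lip}(\theta)+h\le1/k$;
- $N\ge3$ with $L/(Na^2)\le h/2$, and an $N$-bundle $\mathcal B_k$ in $\mu_i$ whose members lie in $\{n:2^{-n}\le a\}$;
- $\sigma>0$ with $\sigma|M|\le h/2$ and $\sigma\|\nabla M\|\le h$ on $B(0,3/a)$.

For $\mu\in\mathcal B_k$, the function

$$\psi_{k,\mu}(x)=E_0(Q_\mu x)+h\big(1-3\theta(Q_\mu x)\big)+\sigma M(x)$$

is marked, with block $\mu$. Let $Z_{k,\mu}=\{x\in O_k:\psi_{k,\mu}(x)\le E_0(x)\}$. For $x$ in this set, (3.9) gives

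$$\theta(Q_\mu x)>0,\qquad \|P_\mu x\|^2\le3h/a\le a/2 .$$

Hence $d_i(x)\ge3a/2$ and $\|x\|\le5/(2a)$. It follows that $Z_{k,\mu}$ is closed in $H$. By (3.8) and the choice of $h$, we have $\|\nabla\psi_{k,\mu}-\nabla E_0\|\le1/k$ on $Z_{k,\mu}$.

Let $u_{k,\mu}=\psi_{k,\mu}-E_0$ on $Z_{k,\mu}$, and $u_{k,\mu}=0$ elsewhere. This function is continuous and satisfies $-3/k\le u_{k,\mu}\le0$. Where it is nonzero, it is $C^1$ with gradient bounded by $1/k$. It is therefore $1/k$-Lipschitz. Put

$$u=\inf_{k,\ \mu\in\mathcal B_k}u_{k,\mu},\qquad E_1=E_0+u .$$

Then $J_1=E_1-\frac12\langle A\cdot,\cdot\rangle$ is Lipschitz.

Let $x\in Y_k$. Since $\sum_{\mu\in\mathcal B_k}\|P_\mu x\|^2\le2\|x\|^2$, some $\mu\in\mathcal B_k$ satisfies $\|P_\mu x\|^2\le2/(Na^2)$. Also $Q_\mu x\in Y_k$. By (3.8),

$$\psi_{k,\mu}(x)-E_0(x)\le h/2-2h+h/2<0 .$$

Thus $u<0$ on $U$. Since $u_{k,\mu}\ge-3/k$, only finitely many terms affect the infimum near a given point of $U$. In a smaller neighborhood we may keep only those that attain it at that point, and all of them are negative there. This proves (i).

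A point $x\in C$ lies outside every closed set $Z_{k,\mu}$. Hence, for each $k$, the function $u$ is $1/k$-Lipschitz near $x$. Remark 1 gives $\partial_ME_1(x)=\{\nabla\Phi(x)\}$, so (ii) and (iii) follow from Step 1. □

Proposition 1 and Lemma 2 give at most one solution for each load. It remains to supply the missing solutions.

**Theorem 2.** *For every $\varepsilon>0$ there is an $\varepsilon$-Lipschitz function $J:H\to\mathbb R$ such that*

$$f\in x+\partial_MJ(x)$$

*has exactly one solution for every $f\in H$, while $IP(I,f,J)$ is strongly well-posed for no $f$. The function $\frac12\|\cdot\|^2+J$ is not convex.*

*Proof.* It suffices to work with $A=I+T$ and any finite Lipschitz constant. The substitution $x=A^{-1/2}y$ then replaces $A$ by $I$, and passing from $J$ to $\lambda^2J(\cdot/\lambda)$ multiplies the Lipschitz constant by $\lambda$.

*Step 1: Regions for the modification.* Take $E_1$, $C$ and $U$ from Proposition 1. Choose points $q_i$ such that $\{q_i:i\in I_j\}$ is dense for every $j$. Choose $n_i$ successively so large that the points

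$$z_i=A^{-1}q_i+10e_{n_i}$$

are at mutual distance at least $9$. A minimum of finitely many continuous functions on a nonempty open set equals one of them on a smaller ball. Hence there is an open ball $W_i\subset U\cap B(z_i,1)$ on which $E_1$ equals a single marked function $\psi_i$. Put $V_j=\bigcup_{i\in I_j}W_i$.

Fix $j$ and a Borel set $D$, and apply Lemma 1 with $g=0$ and $\delta_k=2^{-k}$. Assign distinct indices $i\in I_j$ to the nodes of level $0$ so that $\|q_i-f_\Delta\|\le1$. For such a node and its descendants, write $\psi=\psi_i$.

To each node of level $k$ we assign a ball $B_\Delta=B(p_\Delta,2\rho_\Delta)$ and a finitely supported vector $w_\Delta$ such that

$$\|\nabla\psi(x)+w_\Delta-f\|\le3\delta_k\qquad(x\in B_\Delta,\ f\in\Delta). \tag{3.10}$$

For any center, this is achieved by taking $w_\Delta$ within $\delta_k$ of $f_\Delta-\nabla\psi(p_\Delta)$ and then taking $\rho_\Delta$ small. At level $0$ we require $B_\Delta\subset W_i$. For the $l$th child $\Delta^l$ of $\Delta$ we require

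$$p_{\Delta^l}=p_\Delta+\tfrac14\rho_\Delta e_l,\qquad \rho_{\Delta^l}\le\rho_\Delta/20 .$$

The balls of the children are uniformly separated and lie in the interior of $B(p_\Delta,\rho_\Delta/2)$. Thus the balls of each level are disjoint and locally finite.

Put $v_\Delta=w_\Delta$ at level $0$, and $v_{\Delta^l}=w_{\Delta^l}-w_\Delta$ for a child of a node $\Delta$ of level $k$. By (3.10), $\|v_{\Delta^l}\|\le5\delta_k$. At level $0$, the vectors $v_\Delta$ are bounded independently of $j$ and $D$, because $\|Ap_\Delta-q_i\|\le22$ and $\|\nabla\psi(p_\Delta)-Ap_\Delta\|\le\operatorname{Lip}(J_1)$.

*Step 2: Bumps with bounded support.* For each node, choose a $3$-bundle $\nu_1,\nu_2,\nu_3$ in a block of $\psi$, disjoint from the supports of $v_\Delta$ and $w_\Delta$. Define

$$b_\Delta^s(x)=\chi\big(\rho_\Delta^{-2}\|Q_{\nu_s}(x-p_\Delta)\|^2\big)\big(\rho_\Delta\|v_\Delta\|+\langle v_\Delta,x-p_\Delta\rangle\big),\qquad b_\Delta=\min_{s=1,2,3}b^s_\Delta .$$

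Each $b^s_\Delta$ is smooth and independent of the coordinates in $\nu_s$. It takes values in $[0,2\rho_\Delta\|v_\Delta\|]$, and its Lipschitz constant is at most a fixed multiple of $\|v_\Delta\|$. Since $\sum_s\|Q_{\nu_s}y\|^2\ge\|y\|^2$, the function $b_\Delta$ vanishes outside $B(p_\Delta,\sqrt3\rho_\Delta)$. On $B(p_\Delta,\rho_\Delta/2)$ it is affine with gradient $v_\Delta$.

The sum of the bumps of level $k$ is therefore bounded by $c'2^{-k}$ and is $c'2^{-k}$-Lipschitz, with $c'$ independent of $k$, $j$ and $D$. Hence $\beta_{j,D}=\sum_\Delta b_\Delta$ is nonnegative, $2c'$-Lipschitz and supported in $V_j$.

*Step 3: The subdifferential.* Put $\widetilde E=E_1+\beta_{j,D}$, and let $\Lambda$ be the closed set of points lying in a ball of every level. By completeness and Lemma 1, the chains give a bijection between $\Lambda$ and $D$.

Let $x\in\Lambda$ correspond to $f\in D$ and to the chain $(\Delta_k)$. Near $x$, the function $\widetilde E-\psi-\langle w_{\Delta_k},\cdot\rangle$ is $c'2^{-k}$-Lipschitz. Letting $k\to\infty$ in Remark 1 and (3.10), we get

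$$\partial_M\widetilde E(x)=\{f\}.$$

Let $x\in V_j\setminus\Lambda$. If $x$ belongs to no ball $B_\Delta$, then $\widetilde E=E_1$ near $x$. Otherwise, let $\Delta$ be the node of highest level with $x\in B_\Delta$. Near $x$,

$$\widetilde E=\min_s\big(\psi+\langle w_\Delta-v_\Delta,\cdot\rangle+b^s_\Delta\big)+\text{constant},$$

and the $s$th function is marked, with block $\nu_s$. Thus $\widetilde E$ is piecewise marked at $x$ in both cases. By Lemmas 2 and 4,

$$G_j(D)=\partial_M\widetilde E(V_j\setminus\Lambda)$$

is a Borel subset of $R(V_j)$, and each of its elements is attained at exactly one point of $V_j\setminus\Lambda$.

*Step 4: Conclusion.* Put $G_0=\partial_ME_1(H\setminus\bigcup_jV_j)$. By Proposition 1 and Lemmas 2 and 4, this set is Borel and misses every $R(V_j)$. Each of its elements is attained at exactly one point outside $\bigcup_jV_j$. Apply Lemma 3 and put

$$J=J_1+\sum_j\beta_{j,D_j}.$$

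The functions $\beta_{j,D_j}$ are nonnegative, uniformly Lipschitz and disjointly supported, so $J$ is Lipschitz. The balls of level $0$, taken over all $j$, are uniformly separated. Hence $J=J_1$ near each point outside $\bigcup_jV_j$. Step 3 and the partition in Lemma 3 now show that $f\in Ax+\partial_MJ(x)$ has exactly one solution $S(f)$ for every $f$.

On the dense set $\partial_ME_1(C)$ we have $\|AS(f)-f\|\le1$. Now fix $x^0\in C$. The loads marked by $x^0$ are also dense, since

$$Q_{\mu_l}f+P_{\mu_l}\nabla M(x^0)\to f\qquad(l\to\infty)$$

for every $f$. They belong neither to $G_0$ nor to any $G_j(D_j)$. Thus each such load $f$ belongs to some $D_j$, and $S(f)\in W_i$ for an index $i$ with $\|f-q_i\|\le2$. Consequently,

$$\|AS(f)-f\|\ge\|S(f)-A^{-1}q_i\|-2\ge7 .$$

Hence $S$ is discontinuous at every point, and Remark 2 excludes strong well-posedness at every load.

Finally, if $\frac12\langle A\cdot,\cdot\rangle+J$ were convex, $S$ would be an everywhere defined monotone map. It would then have a point of continuity [4]; see also [11]. □

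*Remark 3.* Theorem 1 and Corollary 2 apply to both $MVLI$ and $IP$, but give no coercivity. Theorem 2 is coercive, but concerns only $IP$: at the points where $J$ is not differentiable, $MVLI$ may have additional solutions. We do not know whether $J$ in Theorem 2 can be taken to be $C^1$.

## REFERENCES

[1] D. Azagra and R. Deville, "James' theorem fails for starlike bodies," *J. Funct. Anal.*, vol. 180, pp. 328–346, 2001.

[2] S. H. Creswell, "A continuous bijection from $\ell^2$ onto a subset of $\ell^2$ whose inverse is everywhere discontinuous," *Amer. Math. Monthly*, vol. 117, pp. 823–828, 2010.

[3] M. Fabian, O. F. K. Kalenda, and J. Kolář, "Filling analytic sets by the derivatives of $C^1$-smooth bumps," *Proc. Amer. Math. Soc.*, vol. 133, pp. 295–303, 2005.

[4] S. P. Fitzpatrick, "Continuity of nonlinear monotone operators," *Proc. Amer. Math. Soc.*, vol. 62, pp. 111–116, 1977.

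[5] D. Goeleven and D. Mentagui, "Well-posed hemivariational inequalities," *Numer. Funct. Anal. Optim.*, vol. 16, pp. 909–921, 1995.

[6] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer, 1995.

[7] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*. Berlin: Springer, 2006. See also [8].

[8] B. S. Mordukhovich and Y. Shao, "Nonsmooth sequential analysis in Asplund spaces," *Trans. Amer. Math. Soc.*, vol. 348, pp. 1235–1280, 1996.

[9] "Nonconvex Chebyshev sets in real Hilbert spaces," preprint, arXiv:2612.13653, 2026.

[10] M. Oveisiha, "Characterizations of strong well-posedness for a class of multi-valued variational inequalities," *Miskolc Math. Notes*, vol. 19, pp. 461–468, 2018.

[11] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Berlin: Springer, 1993.

[12] A. N. Tikhonov, "On the stability of the functional optimization problem," *USSR Comput. Math. Math. Phys.*, vol. 6, pp. 28–33, 1966.

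[13] V. A. Vinokurov, "The concept of regularizability of discontinuous mappings," *USSR Comput. Math. Math. Phys.*, vol. 11, 1971.

[14] M. Volle and J.-B. Hiriart-Urruty, "A characterization of essentially strictly convex functions on reflexive Banach spaces," *Nonlinear Anal.*, vol. 75, pp. 1617–1622, 2012.

[15] Y. B. Xiao, X. Yang, and N. J. Huang, "Some equivalence results for well-posedness of hemivariational inequalities," *J. Global Optim.*, vol. 61, pp. 789–802, 2015.
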